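# Existential Rule Languages without Order: Symmetry and the Size of Universal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

On ordered databases, weakly acyclic existential rules with negated database atoms define every polynomial-time mapping from databases to universal models, up to homomorphic equivalence. We show that the order cannot be replaced by any mechanism that respects the symmetries of the database. Call an instance symmetric if the automorphism group of the database acts on it. The Skolem chase of constant-free rules is symmetric, even with stratified negation and arbitrary isomorphism-invariant oracles. We give three rules and a family of polynomial-size databases, linearly ordered except for $n$ tied pairs, on which the restricted chase stops after polynomially many steps while every symmetric universal model has at least $2^n$ nulls. This bound is optimal up to a polynomial factor. A variant with negated database atoms has polynomial-time computable universal models on all databases and satisfies a lower bound of $2^{n/3}$. It follows that all generic polynomial-time mappings have small symmetric outputs exactly when the number of ties is at most logarithmic.

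## Introduction

Queries against a database and a set of existential rules are usually answered by running the chase, which builds a universal model. Such a model is determined only up to homomorphic equivalence, and the variants of the chase use this freedom differently. The Skolem chase names every null by a functional term and makes no decisions. The restricted chase skips a rule application whose head is already satisfied, so its result depends on which application it tries first.

Zhang, Zhang, and You (2015) compared rule languages by the mappings from databases to universal models that they define, called *universal worldview mappings* (UWMs). They proved that weak acyclicity (WA) suffices for every normal ontology with finite Skolem chase. They also proved, as their Theorem 9, that on ordered databases WA rules with negated database atoms define every UWM computable in polynomial time. We ask how far the assumption of order can be relaxed.

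Two lines of work bear on this question. The first concerns Boolean queries. Datalog misses some homomorphism-closed polynomial-time queries (Dawar and Kreutzer 2008; Rudolph and Thomazo 2016). A terminating restricted chase expresses more queries than a terminating Skolem chase (Krötzsch, Marx, and Rudolph 2019; Bourgaux et al. 2021). A recent preprint separates Choiceless Polynomial Time (CPT) with counting from PTIME (OpenAI 2026). Each of these obstacles disappears once the language is given an oracle for the missing query.

The second line concerns the creation of new objects. Abiteboul and Kanellakis (1998) found a small transformation that their object-creating language computes only up to copies. Van den Bussche et al. (1997) identified the reason: the automorphism group of the input must act on the output. In data exchange, ten Cate et al. (2009) showed that first-order term interpretations need an order to produce cores. Rossman (2010) proved that CPT cannot construct the dual of a finite vector space. In all three examples, some polynomial-size instance is homomorphically equivalent to the intended output and carries the required action. The obstacle is either an insistence on the exact output or the way in which new objects are represented.

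Suppose, then, that a language may evaluate every isomorphism-invariant query for free, represent its nulls in any way that respects the symmetries of the database, and return any instance equivalent to the intended one. Can it do without order at polynomial cost? We prove that it cannot. Our results are as follows.

1. There are three existential rules and databases of size polynomial in $n$, ordered except for $n$ tied pairs, on which every restricted chase sequence has polynomial length. Every symmetric instance equivalent to the result has at least $2^n$ nulls. Taking one copy of the result for each automorphism is therefore optimal up to a polynomial factor.

2. There is an ontology with negated database atoms for which, on *every* database, a universal model with linearly many nulls is computable in polynomial time. On some databases with $m$ constants, every equivalent symmetric instance has $2^{\Omega(m^{1/4})}$ nulls.

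3. Polynomial-size symmetric outputs exist for all generic polynomial-time UWMs if and only if the number of ties is $O(\log m)$. For WA rules, the capture theorem fails for any unbounded number of ties, even with stratified negation and arbitrary oracles.

The lower bounds are unconditional. We know of no earlier superpolynomial bound that covers all symmetric instances in a homomorphic equivalence class. Our basic gadget is essentially that of Abiteboul and Kanellakis, and its independently flippable pairs are in the tradition of Cai, Fürer, and Immerman (1992). What is new is a way of coupling the gadgets so that the copies forced by symmetry cannot be merged. The hard databases are obtained by a probabilistic argument.

After the preliminaries, we define symmetric instances and give the general upper bound. We then prove the lower bound and derive its consequences for expressiveness. The longer proofs are in the appendix.

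## Preliminaries

**Databases and Instances.** A *database* $D$ is a finite set of facts over constants, and $\mathrm{dom}(D)$ is the set of its constants. An *instance* may also contain nulls and may be infinite. Homomorphisms fix all constants. Two instances are *equivalent* if each has a homomorphism to the other. The group $\mathrm{Aut}(D)$ consists of the permutations of $\mathrm{dom}(D)$ that map $D$ onto itself, extended by the identity to all other constants.

A database is *preordered* if its binary relation $\mathsf{Le}$ is a total preorder on $\mathrm{dom}(D)$ whose classes have at most two elements. A class with two elements is a *tie*. Without ties, $\mathsf{Le}$ is a linear order. With $n$ ties, we have $|\mathrm{Aut}(D)|\le 2^n$.

**Existential Rules and Chase.** A *rule* has the form $\varphi(\boldsymbol x,\boldsymbol y)\to\exists\boldsymbol z\,\psi(\boldsymbol x,\boldsymbol z)$, where $\varphi$ and $\psi$ are conjunctions of atoms. An *ontology* $O=(\Sigma,\mathcal D,\mathcal Q)$ consists of a finite rule set, a database schema and a query schema. It is *semipositive* if rule bodies may also contain negated $\mathcal D$-atoms. In that case no $\mathcal D$-symbol occurs in a head. Every variable of a negated atom must occur in a positive body atom.

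The *Skolem chase* $\mathrm{chase}(D,\Sigma)$ is the closure of $D$ under the rules obtained by replacing each existential variable $z$ by a term $\mathsf f_z(\boldsymbol x)$. Functional terms count as nulls. A step of the *restricted chase* chooses a match of a rule body whose head is not yet satisfied, and adds that head with fresh nulls.

We use two standard facts (Fagin et al. 2005; Marnette 2009). If a finite restricted chase sequence admits no further step, its result is a universal model and is equivalent to the Skolem chase. If $\Sigma$ is weakly acyclic, the height of the terms in its Skolem chase is bounded independently of the database.

**Universal Worldview Mappings.** A UWM $\Phi$ maps $\mathcal D$-databases to $\mathcal Q$-instances. An ontology defines the UWM $[\![O]\!](D)=\mathrm{chase}(D,\Sigma)|_{\mathcal Q}$. A *representation* of $\Phi(D)$ is any instance equivalent to it. Two ontologies are *equivalent on* a class of databases if their UWMs have equivalent values there.

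We call $\Phi$ *polynomial-time computable* if some polynomial-time machine outputs a representation of $\Phi(D)$ from any encoding of $D$. We call it *generic* if $\Phi(\pi D)$ is equivalent to $\pi\Phi(D)$ for every permutation $\pi$ of the constants. Constant-free ontologies define generic UWMs.

## Symmetric Instances

We first isolate the property shared by constructions that make no choices. It is the condition of Van den Bussche et al. (1997), applied to instances.

**Definition 1.** Let $D$ be a database. A *$D$-symmetric instance* is an instance $U$ together with a group action of $\mathrm{Aut}(D)$ on its nulls such that every $g\in\mathrm{Aut}(D)$, applied to constants and nulls simultaneously, maps $U$ onto $U$.

An *oracle* assigns to each database $D$ an $\mathrm{Aut}(D)$-invariant relation over $\mathrm{dom}(D)$. It need not be computable. An *extended ontology* may use oracle atoms and stratified negation in rule bodies. Its Skolem chase starts from $D$ and the oracle relations, and proceeds stratum by stratum. It is *weakly acyclic* if deleting the negated atoms leaves a weakly acyclic rule set. The height of its terms is then bounded.

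**Proposition 1.** *If $O$ is an extended ontology that mentions no constant of $D$, then $[\![O]\!](D)$ is $D$-symmetric.*

*Proof.* Let $g\in\mathrm{Aut}(D)$ act on a Skolem term by renaming its constants. The initial instance is invariant. If all facts derived so far form an invariant set, then $g$ maps each match of a body to another match, and the facts produced by the first to those produced by the second. The claim follows by induction on strata and stages. □

*Remark 1.* In CPT (Blass, Gurevich, and Shelah 1999), new objects are hereditarily finite sets over $\mathrm{dom}(D)$, and everything computed is invariant under $\mathrm{Aut}(D)$; see (Pago 2023, Proposition 3). An instance output in this way is also $D$-symmetric, with or without counting and oracles.

Symmetry can always be obtained by copying.

**Proposition 2.** *Let $\Phi$ be generic, and let $C$ be a finite representation of $\Phi(D)$. Then $\Phi(D)$ has a $D$-symmetric representation with at most $|\mathrm{Aut}(D)|\cdot|C|$ facts.*

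*Proof.* For $g\in\mathrm{Aut}(D)$, obtain $C_g$ from $C$ by replacing each constant $a$ with $g(a)$ and each null $\mathsf n$ with a new null $(g,\mathsf n)$. By genericity, $C_g$ represents $\Phi(gD)=\Phi(D)$. These instances share no nulls, so their union also represents $\Phi(D)$. The required action is $g'(g,\mathsf n)=(g'g,\mathsf n)$. □

For $\boldsymbol z=z_0z_1z_2z_3$, with indices in $\mathbb Z_4$, write
$$\mathsf{Cyc}(w,\boldsymbol z):=\bigwedge_{i\in\mathbb Z_4}\big(\mathsf{At}(w,z_i)\wedge\mathsf{Next}(z_i,z_{i+1})\big).$$

**Example 1.** Let $D=\{\mathsf{In}(p,a,b),\mathsf{In}(p,b,a)\}$, and let $\gamma_1$ be the rule
$$\mathsf{In}(w,u,v)\to\exists\boldsymbol z\;\mathsf{Cyc}(w,\boldsymbol z)\wedge\mathsf{Lab}(z_0,u)\wedge\mathsf{Lab}(z_1,v)\wedge\mathsf{Lab}(z_2,u)\wedge\mathsf{Lab}(z_3,v).$$
The restricted chase creates one 4-cycle labelled $a,b,a,b$. Exchanging $a$ and $b$ has order two, but it extends to this cycle only as a rotation of order four. The result is therefore not symmetric. The Skolem chase creates two cycles, which the exchange swaps. □

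Repeating this example gives no lower bound, since $n$ independent gadgets have a symmetric representation with $8n$ nulls. The gadgets must be coupled.

## The Lower Bound

**Circuits.** Let $\mathcal D=\{\mathsf{In},\mathsf{Add},\mathsf{Pair},\mathsf{Eq},\mathsf{Le}\}$ and $\mathcal Q=\{\mathsf{At},\mathsf{Next},\mathsf{Lab},\mathsf{Sum},\mathsf{Comp}\}$. Let $O_0$ be the ontology consisting of $\gamma_1$ and the following two rules:

$$\gamma_2:\quad \mathsf{Add}(u,v,w)\wedge\mathsf{Cyc}(u,\boldsymbol x)\wedge\mathsf{Cyc}(v,\boldsymbol y)\to\exists\boldsymbol z\;\mathsf{Cyc}(w,\boldsymbol z)\wedge\bigwedge_{i,j\in\mathbb Z_4}\mathsf{Sum}(x_i,y_j,z_{i+j})$$

$$\gamma_3:\quad \mathsf{Pair}(u,v,w)\wedge\mathsf{At}(u,x)\wedge\mathsf{At}(v,y)\to\exists z\;\mathsf{At}(w,z)\wedge\mathsf{Comp}(x,y,z)$$

**Definition 2.** A *circuit with $n$ inputs* is a database whose constants are distinct *labels* $a_i^0,a_i^1$ for $1\le i\le n$, a list of *gates*, and any number of *spare* constants. Its facts are exactly the following.

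- The *input gates* $p_1,\dots,p_n$ have the facts $\mathsf{In}(p_i,a_i^0,a_i^1)$ and $\mathsf{In}(p_i,a_i^1,a_i^0)$.
- Each *sum gate* $w$ has one fact $\mathsf{Add}(u,v,w)$, where $u,v$ are earlier input or sum gates.
- Each *pair gate* $w$ has one fact $\mathsf{Pair}(u,v,w)$, where $u,v$ are earlier gates.
- The relation $\mathsf{Eq}$ is the identity, and $\mathsf{Le}$ is a total preorder whose only classes with more than one element are the pairs $\{a_i^0,a_i^1\}$.

The automorphism group of a circuit is $\mathbb F_2^n$. An element $g$ sends $a_i^b$ to $a_i^{b+g_i}$ and fixes all other constants.

Input and sum gates are called *linear*. A linear gate $w$ has a vector $r_w\in\mathbb Z_4^n$. The vector of $p_i$ is the $i$-th unit vector, and $r_w=r_u+r_v$ for a sum gate. Put $F_w=\mathbb Z_4$ for linear gates and $F_w=F_u\times F_v$ for pair gates.

The instance $C(D)$ has a null $\langle w,t\rangle$ for every gate $w$ and every $t\in F_w$. Its facts, for all applicable $t,t'$, are:

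- $\mathsf{At}(w,\langle w,t\rangle)$ for every gate $w$;
- $\mathsf{Next}(\langle w,t\rangle,\langle w,t+1\rangle)$ for every linear gate $w$;
- $\mathsf{Lab}(\langle p_i,t\rangle,a_i^{t\bmod 2})$ for every $i$;
- $\mathsf{Sum}(\langle u,t\rangle,\langle v,t'\rangle,\langle w,t+t'\rangle)$ for every fact $\mathsf{Add}(u,v,w)$;
- $\mathsf{Comp}(\langle u,t\rangle,\langle v,t'\rangle,\langle w,(t,t')\rangle)$ for every fact $\mathsf{Pair}(u,v,w)$.

**Proposition 3.** *On a circuit $D$, every restricted chase sequence of $O_0$ has at most $|C(D)|$ steps. Every maximal sequence ends in $D\cup C(D)$, up to renaming nulls. In particular, $C(D)$ represents $[\![O_0]\!](D)$.*

**From Symmetric Instances to Lifts.** A symmetric representation may merge copies of $C(D)$ in complicated ways. We extract from it a single function that controls its orbits.

**Definition 3.** A *lift* is any function $s:\mathbb F_2^n\to\mathbb Z_4^n$ with $s(g)\equiv g\pmod 2$ for all $g$. For $r\in\mathbb Z_4^n$, its *period space* is
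$$P_s(r)=\{x\in\mathbb F_2^n:\ r\cdot s(g+x)=r\cdot s(g)\text{ for all }g\in\mathbb F_2^n\},$$
where the dot product is taken modulo 4. Put $P_s(w)=P_s(r_w)$ for a linear gate, and $P_s(w)=P_s(u)\cap P_s(v)$ for a pair gate with arguments $u,v$.

Each period space is a subspace of $\mathbb F_2^n$.

**Proposition 4.** *Let $D$ be a circuit with $n$ inputs, and let $U$ be a $D$-symmetric instance equivalent to $C(D)$. There is a lift $s$ such that, for every gate $w$, some null of $U$ has an orbit of size at least $2^{n-\dim P_s(w)}$.*

*Proof.* Fix homomorphisms $e:C(D)\to U$ and $h:U\to C(D)$. For $g\in\mathbb F_2^n$, the map $h\circ g\circ e$ sends facts of $C(D)$ to facts of $C(D)$ and acts as $g$ on constants. Let $\mathsf n_w=e(\langle w,0\rangle)$, where $0$ is the all-zero element of $F_w$. Since $g$ fixes the gates, the $\mathsf{At}$-facts give
$$h(g\,\mathsf n_w)=\langle w,f_w(g)\rangle$$
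for some $f_w(g)\in F_w$. Taking $g=0$ shows that $\mathsf n_w$ is a null.

Apply $h\circ g\circ e$ to the $\mathsf{Lab}$-, $\mathsf{Sum}$- and $\mathsf{Comp}$-facts on the nulls $\langle w,0\rangle$. For input, sum and pair gates respectively, we obtain
$$f_{p_i}(g)\equiv g_i\pmod 2,\qquad f_w=f_u+f_v,\qquad f_w=(f_u,f_v).$$
Thus $s=(f_{p_1},\dots,f_{p_n})$ is a lift, and $f_w=r_w\cdot s$ for every linear gate. By induction on gates, $P_s(w)$ is the set of periods of $f_w$.

If $x$ fixes $\mathsf n_w$, then $(g+x)\mathsf n_w=g\,\mathsf n_w$ for all $g$, so $x$ is a period of $f_w$. The stabiliser of $\mathsf n_w$ is therefore contained in $P_s(w)$. □

**Bounding the Period Spaces.** We need polynomially many vectors $r$ such that no lift makes all the spaces $P_s(r)$ large.

**Definition 4.** A sequence $P_1,\dots,P_N$ of subspaces of $\mathbb F_2^n$ is *spread* if every subspace $V\subseteq\mathbb F_2^n$ satisfies
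$$\frac1N\sum_{j=1}^N\dim(V\cap P_j)\le\frac23\dim V.$$

**Proposition 5.** *Let $n\ge1$ and $N=54n^3$. There are $r_1,\dots,r_N\in\{0,1\}^n$ such that $P_s(r_1),\dots,P_s(r_N)$ is spread for every lift $s$.*

The idea is as follows. There are doubly exponentially many lifts, too many for a union bound over random vectors. However, a lift cannot be affine on a nonzero subspace. Its highest nonvanishing differences there yield a linear family of symmetric bilinear forms, and periods lie in the radicals of these forms. There are only $2^{O(n^3)}$ such families. An orthogonality argument bounds the radicals on average, and induction on the subspace completes the proof.

Propositions 4 and 5 already give an orbit of size $2^{n/3}$ in a circuit without pair gates. Pair gates intersect period spaces, and with them we reach the largest possible orbit.

**Theorem 6.** *For every $n\ge1$ there is a preordered database $D_n$ with $n$ ties and $O(n^6)$ constants such that:*

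1. *every restricted chase sequence of $O_0$ on $D_n$ has $O(n^9)$ steps;*
2. *every $D_n$-symmetric representation of $[\![O_0]\!](D_n)$ has at least $2^n$ nulls;*
3. *some $D_n$-symmetric representation has $O(n^92^n)$ facts.*

*Remark 2.* The representations in item 2 need not be models of the rules, and nothing is assumed about how they are computed. The bound also holds after deleting $\mathsf{Le}$. The rules do not use that relation, and deleting it can only enlarge the automorphism group.

## Expressiveness

Theorem 6 promises a short chase only on the databases $D_n$. To address the capture theorem, we need a UWM that is easy to compute everywhere. Negated database atoms, which that theorem already allows, suffice.

**Theorem 7.** *There is a constant-free semipositive ontology $O^*$ with the following properties.*

1. *On every database $D$, a terminating restricted chase sequence that creates at most $4|\mathrm{dom}(D)|$ nulls can be computed in polynomial time. Hence $[\![O^*]\!]$ is generic and polynomial-time computable.*
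2. *For all $n\ge1$ and $m\ge59n^4$, there is a preordered database $D$ with $m$ constants and $n$ ties such that every $D$-symmetric representation of $[\![O^*]\!](D)$ has an orbit of at least $2^{n/3}$ nulls.*

The ontology consists of $\gamma_1$, $\gamma_2$, and rules that collapse the output when the database gives some gate conflicting definitions.

*Remark 3.* By Proposition 1, every extended ontology equivalent to $O^*$ creates $2^{\Omega(m^{1/4})}$ nulls on some databases with $m$ constants, whatever its oracles and the height of its terms. By Remark 1, no CPT program computes $[\![O^*]\!]$, even with oracles.

We can now say how much order is needed. For $\tau:\mathbb N\to\mathbb N$, let $\mathcal K_\tau$ be the class of preordered databases $D$ with at most $\tau(|\mathrm{dom}(D)|)$ ties.

**Theorem 8.** *Let $\tau:\mathbb N\to\mathbb N$.*

1. *We have $\tau(m)=O(\log m)$ if and only if every generic polynomial-time computable UWM has symmetric representations of polynomial size on $\mathcal K_\tau$.*
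2. *If $\tau$ is unbounded, no weakly acyclic extended ontology is equivalent to $O^*$ on $\mathcal K_\tau$.*

*Proof.* (1) If $\tau(m)=O(\log m)$, the automorphism groups have polynomial order, and Proposition 2 applies. Otherwise, $\tau(m)/\log m$ tends to infinity along some unbounded sequence of values $m$. Apply Theorem 7 along this sequence with
$$n=\min\{\tau(m),\lfloor(m/59)^{1/4}\rfloor\}.$$
The resulting databases lie in $\mathcal K_\tau$, and $2^{n/3}$ is superpolynomial in $m$.

(2) Suppose that $O$ is such an ontology. Its terms have bounded height, so each contains at most $\ell$ constants, for some fixed $\ell$. Choose $n>3\ell$ and $m\ge59n^4$ with $\tau(m)\ge n$. Take the database $D$ of Theorem 7, renamed to avoid the constants of $O$. By Proposition 1, $[\![O]\!](D)$ is a symmetric representation of $[\![O^*]\!](D)$. Every constant has an orbit of size at most two, so every Skolem term has an orbit of size at most $2^\ell<2^{n/3}$. This contradicts Theorem 7. □

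## Concluding Remarks

In the capture theorem of Zhang, Zhang, and You, the order does two jobs. It lets the rules simulate a machine, and it lets them build one universal model in place of many symmetric ones. Oracles can take over the first job. Our results show that no symmetry-respecting mechanism can take over the second without an exponential loss, even when the database is ordered up to tied pairs.

Two questions remain. First, Theorem 7 uses negated database atoms. We do not know whether a negation-free ontology with polynomial-size universal models on all databases can require superpolynomial symmetric representations. Second, our bound is tight in the number of ties, but we do not know the optimal dependence on the number of constants. An explicit and shorter list of vectors in Proposition 5 would be a step towards determining it.

# Appendix: Detailed Proofs

## Proof of Proposition 3

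*Proof.* Partition $C(D)$ into *blocks*. A linear gate $w$ has one block. It consists of the $\mathsf{At}$-, $\mathsf{Next}$- and $\mathsf{Lab}$-facts on its four nulls, and the $\mathsf{Sum}$-facts whose last argument is one of them. A pair gate has one block for each of its nulls, consisting of the $\mathsf{At}$-fact of that null and the $\mathsf{Comp}$-fact in which it comes last.

We show by induction that the nulls can be named so that the current instance is $D$ together with a union of blocks, and each null present has its own block present. Consider a match of a rule body.

- For $\gamma_1$, the matched fact is $\mathsf{In}(p_i,a_i^b,a_i^{1-b})$ for some $b\in\{0,1\}$. Setting $z_t=\langle p_i,t+b\rangle$ turns the head into exactly the block of $p_i$.
- For $\gamma_2$, the two $\mathsf{Cyc}$-formulas force $x_i=\langle u,\alpha+i\rangle$ and $y_j=\langle v,\beta+j\rangle$ for some $\alpha,\beta\in\mathbb Z_4$. Setting $z_t=\langle w,\alpha+\beta+t\rangle$ turns the head into exactly the block of $w$.
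- For $\gamma_3$, we have $x=\langle u,t\rangle$ and $y=\langle v,t'\rangle$. Setting $z=\langle w,(t,t')\rangle$ turns the head into exactly the block of that null.

If the block is present, the head is satisfied. Otherwise, applying the rule adds the block, with its fresh nulls named as above. This proves the invariant and the bound on the number of steps.

If some block is missing, take a missing block of an earliest gate. All blocks of its argument gates are present, so it corresponds to a match whose head is unsatisfied. Hence a maximal sequence adds every block. □

## Proof of Proposition 5

Let $V\subseteq\mathbb F_2^n$ be a subspace, and let $B:V\times V\to\mathbb F_2^n$ be symmetric and bilinear. For $r\in\mathbb F_2^n$, write
$$B_r(x,y)=r\cdot B(x,y)\in\mathbb F_2,\qquad K(r)=\{x\in V: B_r(x,y)=0\text{ for all }y\in V\}.$$

Call $(V,B,r^*)$ a *test* if $r^*\in\mathbb F_2^n$ and $B_{r^*}\ne0$. For a test, put $K=K(r^*)$ and $\rho=\dim(V/K)\ge1$. Let $\mu(r)$ be the dimension of the image of $K(r)$ in $V/K$.

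**Claim 1.** *For every test and uniformly random $r\in\mathbb F_2^n$, the expectation of $\mu(r)$ is at most $\rho/2$.*

*Proof.* The form $B_{r^*}$ induces a nondegenerate form on $V/K$. For $x\in K(r)$ and $y\in K(r+r^*)$, symmetry gives
$$B_{r^*}(x,y)=B_r(x,y)+B_{r+r^*}(x,y)=0.$$
The images of $K(r)$ and $K(r+r^*)$ in $V/K$ are thus orthogonal, so $\mu(r)+\mu(r+r^*)\le\rho$. The claim follows because $r$ and $r+r^*$ have the same distribution. □

**Claim 2.** *There are $r_1,\dots,r_N\in\mathbb F_2^n$ such that $\frac1N\sum_j\mu(r_j)\le\frac23\rho$ for every test.*

*Proof.* Choose the vectors independently and uniformly. For a fixed test, the variables $\mu(r_j)/\rho$ lie in $[0,1]$ and have expectation at most $1/2$. By the inequality of Hoeffding (1963), their average exceeds $2/3$ with probability at most $e^{-2N(1/6)^2}=e^{-3n^3}$.

There are at most $2^{n^2}$ choices of $V$, at most $2^{n^3}$ choices of $B$ for each, and $2^n$ choices of $r^*$. The probability that some test fails is therefore at most $2^{3n^3}e^{-3n^3}<1$. □

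We regard these vectors also as $0/1$-vectors in $\mathbb Z_4^n$. The next claim uses iterated differences, as in the theory of non-classical polynomials (Tao and Ziegler 2012), but needs no result from that theory.

**Claim 3.** *For every lift $s$ and every nonzero subspace $V$, there is a nonzero symmetric bilinear map $B:V\times V\to\mathbb F_2^n$ such that $V\cap P_s(r)\subseteq K(r)$ for all $r\in\{0,1\}^n$.*

*Proof.* Restrict $s$ to $V$. For $x\in V$ and a function $f$ from $V$ to $\mathbb Z_4^n$ or $\mathbb Z_4$, put $(\partial_xf)(g)=f(g+x)-f(g)$. These operators commute and satisfy
$$\partial_{x+y}=\partial_x+\partial_y+\partial_x\partial_y,\qquad \partial_x^2=-2\partial_x,\qquad \partial_x^3=4\partial_x=0.$$
Any product of more than $2|V|$ of them therefore vanishes. On the other hand, $\partial_xs\equiv x\pmod2$, so $\partial_x^2s=-2\partial_xs\ne0$ for $x\ne0$.

Hence there is a largest $d$ for which $\partial_{x_1}\cdots\partial_{x_d}s\neq0$ for some $x_1,\dots,x_d\in V$, and $d\ge2$. Fix such vectors and put $\sigma=\partial_{x_3}\cdots\partial_{x_d}s$, with $\sigma=s$ if $d=2$.

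By maximality of $d$, each function $\partial_x\partial_y\sigma$ is annihilated by every $\partial_z$ with $z\in V$. It is therefore constant on $V$. Call its value $\beta(x,y)$. The map $\beta$ is symmetric, and $\beta(x_1,x_2)\neq0$. By the first identity above and maximality of $d$, it is additive in each argument. Thus $2\beta(x,y)=\beta(x+x,y)=0$, and we may write $\beta=2B$ for a nonzero symmetric bilinear map $B$ into $\mathbb F_2^n$.

If $x\in V\cap P_s(r)$, then $\partial_x(r\cdot s)=0$. Since the operators commute, $r\cdot\beta(x,y)=0$ in $\mathbb Z_4$ for all $y\in V$. This says that $x\in K(r)$. □

*Proof of Proposition 5.* Take the vectors of Claim 2. Fix a lift $s$ and put $P_j=P_s(r_j)$. We prove the inequality of Definition 4 by induction on $\dim V$. It is trivial for $V=0$.

For $V\ne0$, take $B$ from Claim 3 and choose $r^*$ with $B_{r^*}\ne0$. Then $(V,B,r^*)$ is a test. The quotient map from $V\cap P_j$ to $V/K$ has kernel $K\cap P_j$, and its image lies in the image of $K(r_j)$. Hence
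$$\dim(V\cap P_j)\le\dim(K\cap P_j)+\mu(r_j).$$
Since $K$ is a proper subspace of $V$, the induction hypothesis and Claim 2 give
$$\frac1N\sum_j\dim(V\cap P_j)\le\frac23\dim K+\frac23\rho=\frac23\dim V.\qquad\square$$

## Proof of Theorem 6

*Proof.* Take $N$ and $r_1,\dots,r_N$ from Proposition 5. We first build a circuit $E_n$ without pair gates. Two sum gates produce the vectors $2r_{p_1}$ and $4r_{p_1}=0$. Starting from the latter and adding at most $n$ input gates, we obtain for each $j$ a gate $w_j$ with vector $r_j$. The circuit $E_n$ has at most $3n+2+nN\le59n^4$ constants.

Let $k=\lceil\log_{3/2}(2n)\rceil$ and $M=n^2N+1$.

**Claim 4.** *There are $M$ tuples in $\{1,\dots,N\}^k$ such that, for every spread sequence $P_1,\dots,P_N$, one of the tuples $(j_1,\dots,j_k)$ satisfies $P_{j_1}\cap\dots\cap P_{j_k}=0$.*

*Proof.* Fix a spread sequence and choose a tuple uniformly at random. Applying Definition 4 successively to the partial intersections gives
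$$\mathbb E\,\dim(P_{j_1}\cap\dots\cap P_{j_k})\le(2/3)^kn\le1/2.$$
The intersection is thus zero with probability at least $1/2$, and $M$ independent tuples all fail with probability at most $2^{-M}$. There are at most $2^{n^2N}$ sequences of subspaces, so the probability of failing for some spread sequence is at most $1/2$. □

Obtain $D_n$ from $E_n$ by adding, for each of these tuples, a chain of $k-1$ pair gates that combines $w_{j_1},\dots,w_{j_k}$. Extend $\mathsf{Eq}$ and $\mathsf{Le}$ accordingly. The number of constants is $O(n^4+Mk)=O(n^6)$.

A chain contributes $O(4^k)$ facts to $C(D_n)$. Since $\log_{3/2}4<4$, we have $4^k=O(n^4)$. As $M=O(n^5)$, it follows that $|C(D_n)|=O(n^9)$. Item 1 follows from Proposition 3, and item 3 from Propositions 2 and 3.

For item 2, let $U$ be a symmetric representation. It is equivalent to $C(D_n)$, so Proposition 4 supplies a lift $s$. By Proposition 5, the sequence $P_s(r_1),\dots,P_s(r_N)$ is spread. By Claim 4, the last gate $w$ of some chain has $P_s(w)=0$. Hence $U$ has an orbit of $2^n$ nulls. □

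## Proof of Theorem 7

*Proof.* Write $u\sim v$ for $\mathsf{Eq}(u,v)$. Call a $\mathcal D$-database *proper* if it satisfies the following conditions.

- **(a)** The relation $\sim$ is an equivalence on $\mathrm{dom}(D)$, and $\mathsf{In}$ and $\mathsf{Add}$ are closed under replacing an argument by an equivalent constant.
- **(b)** No $w$ occurs both first in an $\mathsf{In}$-fact and last in an $\mathsf{Add}$-fact.
- **(c)** If $\mathsf{Add}(u,v,w)$ and $\mathsf{Add}(u',v',w)$ hold, then $u\sim u'$ and $v\sim v'$.
- **(d)** If $\mathsf{In}(w,u,v)$ and $\mathsf{In}(w,u',v')$ hold, then either $u\sim u'$ and $v\sim v'$, or $u\sim v'$ and $v\sim u'$.

These conditions are universal first-order sentences. Their failure is therefore expressed by finitely many existentially quantified conjunctions of $\mathcal D$-literals.

The ontology $O^*$ has the schemas $\mathcal D$ and $\mathcal Q$, and auxiliary symbols $\mathsf{Dom}$, $\mathsf{Fail}$ and $\mathsf{Top}$. It contains $\gamma_1$, $\gamma_2$, and rules that put every argument of every database fact into $\mathsf{Dom}$. For each conjunction of literals just described, it contains a rule deriving $\mathsf{Fail}$, with all variables guarded by $\mathsf{Dom}$. Finally, it contains:

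$$\mathsf{At}(w,z)\wedge\mathsf{Eq}(w,w')\to\mathsf{At}(w',z)$$
$$\mathsf{Lab}(z,u)\wedge\mathsf{Eq}(u,u')\to\mathsf{Lab}(z,u')$$
$$\mathsf{Fail}\to\exists z\;\mathsf{Top}(z)\wedge\mathsf{Next}(z,z)\wedge\mathsf{Sum}(z,z,z)$$
$$\mathsf{Top}(z)\wedge\mathsf{Dom}(x)\to\mathsf{At}(x,z)\wedge\mathsf{Lab}(z,x)$$

**Item 1.** First derive all $\mathsf{Dom}$-facts and, if possible, $\mathsf{Fail}$. If $D$ is not proper, apply the last two rules exhaustively. This creates one null, which satisfies every head of $\gamma_1$ and $\gamma_2$ when used for all four existential variables. The other rules are also satisfied, so the chase stops.

If $D$ is proper, then $\mathsf{Fail}$ is never derived. Apply the rules without existential variables exhaustively before each application of $\gamma_1$ or $\gamma_2$. Such an application, with head formula $\mathsf{Cyc}(w,\boldsymbol z)$, creates a new 4-cycle. The first displayed rule attaches this cycle to exactly the constants in the $\sim$-class of $w$. We show by induction that each class receives at most one cycle.

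Suppose the class of $w$ has received a cycle, and consider another match of $\gamma_1$ or $\gamma_2$ for $w$. By (a), the database fact used for the earlier application also holds with $w$ as its gate. By (b), both matches belong to the same rule.

- If it is $\gamma_1$, then (d) and the second displayed rule show that the existing cycle, possibly rotated by one position, satisfies the head.
- If it is $\gamma_2$, then (c) shows that the argument gates lie in the same classes as before. By induction, the matched tuples $\boldsymbol x,\boldsymbol y$ are rotations of the earlier ones, by some $\alpha,\beta\in\mathbb Z_4$. The existing cycle rotated by $\alpha+\beta$ satisfies the head.

So no second cycle is created, and there are at most $4|\mathrm{dom}(D)|$ nulls. The rule set is fixed, so the whole sequence can be computed in polynomial time.

**Item 2.** Let $D$ be the circuit $E_n$ from the proof of Theorem 6, with spare constants added to reach exactly $m$ constants. It is proper, its relation $\mathsf{Eq}$ is the identity, and it has no pair gates. Thus $O^*$ and $O_0$ derive the same $\mathcal Q$-facts from it, and $C(D)$ represents $[\![O^*]\!](D)$ by Proposition 3.

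Let $U$ be a symmetric representation, and let $s$ be the lift given by Proposition 4. Proposition 5, applied with $V=\mathbb F_2^n$, gives a $j$ with $\dim P_s(w_j)\le2n/3$. Hence $U$ has an orbit of at least $2^{n/3}$ nulls. □
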